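\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}

\title{\Large Tight Complexity Results for Uniform Occlusion Robustness\\ of Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A \emph{Binarized Neural Network} (BNN)~\cite{bnn} computes with sign activations and, usually, with weights $\pm1$. A basic verification question is whether its prediction survives when a rectangle of the image is covered~\cite{occrob}. Goyal and Dutta~\cite{gd} showed that finding a harmful occlusion is NP-complete when the covered pixels vary independently. They also showed that it takes polynomial time when all covered pixels share one unknown real value. The latter theorem treats a single colour channel, and it leaves open which polynomial is needed.

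Our aim is to determine this polynomial for every number $d$ of channels ($d=1$ for gray images, $d=3$ for RGB) and every number $H$ of hidden layers. Let $S$ be the number of weights of the network, and put
\begin{equation}\label{eq:e}
e(d,H)=\begin{cases} d, & H=1,\\ \max(d,2), & H=2,\\ d+1, & H\ge3.\end{cases}
\end{equation}
We prove three results.
\begin{enumerate}
\item Robustness under uniform occlusion, over all positions and all real colours, can be decided in time $\Ot(S^{e(d,H)})$ (Theorem~\ref{th:alg}). For gray images and one hidden layer this is nearly linear, while the procedure of~\cite{gd} is quadratic.
\item For networks of arbitrary depth, the exponent $d+1$ is optimal for every $d$ \emph{if and only if} circuit satisfiability has no algorithm with running time $2^{(1-\varepsilon)n}|C|^{O(1)}$ (Theorem~\ref{th:deep}).
\item For every fixed $d$ and $H$, the exponent $e(d,H)$ is optimal unless Max-SAT with clauses of width $\sqrt n$ can be solved exponentially faster than by exhaustive search (Theorem~\ref{th:fixed}).
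\end{enumerate}
All our hard instances are fully connected, with every weight $\pm1$ and every bias zero.

The first two results are unconditional, and the third is conditional. We do not use the Exponential Time Hypothesis (ETH), its strong form (SETH) or the 3SUM hypothesis, because refutations of these were announced in 2026 (see~\cite{eth} and the account in~\cite{witness}). Section~\ref{sec:hyp} states what we assume instead.

Enumerating a hyperplane arrangement is classical~\cite{eos}, so most of the novelty lies in the lower bounds, above all for one hidden layer. For ReLU networks with $d$ inputs and $N$ neurons, Froese, Grillo, Hertrich and Stargalla~\cite{fghs} proved W[1]-hardness in $d$ and an $N^{\Omega(d)}$ bound under ETH. Munteanu, Omlor and Phillips~\cite{mop} obtained the exponent $d$ for halfspace discrepancy by assuming the same exponent for affine degeneracy testing, and about $d/2$ from $k$-SUM. Their tight bound uses hyperplanes with unrestricted coefficients, whereas a $\pm1$ network needs $|a|$ pixels to form a coefficient $a$. Fischer~\cite{fischer} re-examines the hardness of planar 3SUM-hard problems, including the maximum depth of halfplanes, and we claim no priority for that planar problem. Our reduction has small coefficients and gives the full exponent in every dimension. It also applies to ReLU networks and zonotopes (Corollary~\ref{cor:geo}).

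Several ingredients come from earlier work. Splitting the variables of a formula into blocks follows~\cite{w05,pw}. The link between choosing $d$ objects and satisfying a circuit with $d\log N$ inputs follows~\cite{adf}. Encoding assignments by residues goes back to Stockmeyer and Meyer~\cite{sm}, and Nguyen and Pak~\cite{np} merge two such encodings through a linear form. What makes our reduction tight is a separate form, with small coefficients, for each clause.

Section~2 fixes the model and the hypotheses. Section~3 treats the three problems in turn and ends with a numerical example.

\section{Background}

We write $[E]$ for the number that is $1$ if the statement $E$ holds and $0$ otherwise. Logarithms are to base $2$.

\subsection{Neural Network Classifiers}

A network has fully connected layers $1,\dots,L$ of widths $N_1,\dots,N_L$. Layer $1$ is the input, and there are $H=L-2\ge1$ hidden layers. The \emph{pre-activation} of a neuron is its bias plus a weighted sum of the outputs of the preceding layer. The label is the index of the largest pre-activation in layer $L$, with ties going to the smallest index. The number $N_L$ of classes is bounded by a constant. The \emph{size} of the network is $S=\sum_{j<L}N_jN_{j+1}$.

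\subsection{Binarized Neural Networks (BNNs)}

In a BNN, a hidden neuron with pre-activation $z$ outputs $\sign(z)$, which is $+1$ for $z\ge0$ and $-1$ for $z<0$. Our algorithm allows arbitrary weights and biases. A BNN is \emph{strict} if all weights are $\pm1$, all biases are $0$, and there are two classes, named $+1$ and $-1$ in this order.

The reductions first build an \emph{integer network}. This has sign activations, integer weights and biases, and one output neuron whose sign is the label. The \emph{bit} of a neuron with output $o$ is $\nu=(1+o)/2$. An integer inequality $\sum_j a_j\nu_j\ge t$ in the bits of one layer is equivalent to $\sum_j a_jo_j+\sum_j a_j-2t\ge0$. We may therefore specify a neuron of the next layer by such an inequality.

\subsection{Image Representation}

An image $x$ is a rectangular array of pixels with $d$ channels each, flattened to a vector of length $N_1$. All pixel values, weights and biases are multiples of $2^{-\beta}$ of absolute value at most $2^{\beta}$, for some $\beta\ge1$. Algorithms are deterministic and run on a random access machine with logarithmic cost. The number $d$ is fixed, and $\Ot$ hides factors polynomial in $\beta+\log S$.

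\subsection{Occlusion}

An instance specifies the height and width of a window. The window can be placed inside the image in $P\le N_1$ positions. A \emph{uniform occlusion} chooses a position and a colour $c\in K$, and replaces every pixel in the window by $c$. The range $K$ is either $[0,255]^d$ or $\R^d$, and all results hold for both. The case $d=1$ is the model of~\cite{gd}.

As in~\cite{gd}, colours are real. The lower bounds remain true for colours with $O(\log S)$ bits, but they do not concern a palette of constant size.

\subsection{Robustness}

A BNN $\Psi$ is \emph{robust} at $x$ if $\Psi(x')=\Psi(x)$ for every uniform occlusion $x'$ of $x$. We denote by $\mathrm{UOR}(d,H)$ the problem of deciding this for $d$ channels and $H$ hidden layers. We write $H=\infty$ when the depth is unrestricted, and put $e(d,\infty)=d+1$.

\subsection{Satisfiability Hypotheses}\label{sec:hyp}

A \emph{Max-SAT} instance consists of clauses $C_1,\dots,C_m$ over $n$ variables, with repetitions allowed, and an integer $t$. It asks whether some assignment satisfies at least $t$ clauses. We may assume $1\le t\le m$. The \emph{width} is the largest number of literals in a clause.

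\begin{hypothesis}[Wide Max-SAT]\label{hyp:max}
There is no $\varepsilon>0$ for which Max-SAT with width at most $\sqrt n$ and at most $2^{\sqrt n}$ clauses can be decided in time $O(2^{(1-\varepsilon)n})$.
\end{hypothesis}

\begin{hypothesis}[Unrestricted CNF-SAT]\label{hyp:cnf}
There is no $\varepsilon>0$ for which satisfiability of CNF formulas of arbitrary width can be decided in time $2^{(1-\varepsilon)n}(mn)^{O(1)}$.
\end{hypothesis}

Hypothesis~\ref{hyp:max} gives all our bounds at fixed depth. For $H\ge2$, either hypothesis suffices. The algorithms announced against ETH and SETH concern clauses of fixed width. Kundu et al.~\cite{after} list Hypothesis~\ref{hyp:cnf}, as ``Weak SETH'', among the statements not known to be ruled out. We know of no refutation of Hypothesis~\ref{hyp:max} either, and the next lemma shows what one would entail.

\begin{lemma}\label{lem:acc}
If Hypothesis~\ref{hyp:max} fails, there is a single $\varepsilon>0$ with the following property. For every fixed depth, modulus $q$ and polynomial size bound, satisfiability of circuits with unbounded fan-in AND, OR, NOT and $\mathrm{MOD}_q$ gates can be decided in time $O(2^{(1-\varepsilon)n})$. This includes CNF formulas with polynomially many clauses.
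\end{lemma}

\begin{proof}
We use the theorem of Beigel and Tarui~\cite{bt}, in the algorithmic form given in~\cite{w14}. From such a circuit it computes, in time $2^{(\log n)^{O(1)}}$, a sum $f$ of conjunctions of $(\log n)^{O(1)}$ literals each, and a set $V$ of integers. The circuit accepts $\alpha$ exactly when $f(\alpha)\in V$.

For $v\in V$, the equation $f(\alpha)=v$ is equivalent to $-(f(\alpha)-v)^2\ge0$. The left side expands into a constant and $2^{(\log n)^{O(1)}}$ terms $\pm T$, where $T=l_1\wedge\dots\wedge l_r$ and $r=(\log n)^{O(1)}$. The identity $T=1-\sum_{i\le r}[l_1\wedge\dots\wedge l_{i-1}\wedge\neg l_i]$ makes all signs negative. Finally $-T=[\neg T]-1$, and $\neg T$ is a clause. We obtain $2^{o(n)}$ Max-SAT instances, which obey the bounds of Hypothesis~\ref{hyp:max} for large $n$.
\end{proof}

\section{Computational Complexity Results}

\subsection{Problem 1: Robustness under Uniform Occlusion with $d$ Channels}

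\begin{theorem}\label{th:alg}
For every $d\ge1$ and every $H\in\{1,2,\dots,\infty\}$, the problem $\mathrm{UOR}(d,H)$ can be decided in time $\Ot(S^{e(d,H)})$.
\end{theorem}

\subsubsection*{Proof of the Upper Bound}

The label depends only on the \emph{pattern} of signs in the first hidden layer. We find a small set of colours that realizes every pattern, and visit them in an order in which few signs change.

\begin{lemma}[All Positions at Once]\label{lem:affine}
At each position, neuron $k$ of the first hidden layer has a pre-activation of the form $z_k(c)=a_k\cdot c+q_k$. The coefficients for all neurons and all positions can be computed in total time $\Ot(N_1N_2)$.
\end{lemma}

\begin{proof}
Coordinate $i$ of $a_k$ is the sum of the weights from channel $i$ inside the window. The number $q_k$ is the pre-activation on $x$ minus the contribution of the pixels inside the window. For each neuron, form two-dimensional prefix sums of its weights in each channel and of its weighted pixel values. This takes time $\Ot(N_1)$ per neuron. Each sum over a window is then obtained from four table entries, and $P\le N_1$.
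\end{proof}

Fix a position. After multiplying every $z_k$ by $4^\beta$, its coefficients are integers. Let $U\ge255$ be an integer bounding their absolute values, with $\log U=O(\beta+\log S)$. Put
\[
\Delta=(d+1)!\,U^{d+1},\qquad K'=K\cap[-\Delta,\Delta]^d.
\]
Let $\mathcal E$ be the list of the $2N_2$ equations $z_k(c)=0$ and $z_k(c)=-1/\Delta$, together with the $2d$ equations of the facets of the cube $K'$.

\begin{definition}[Test Colours]
A \emph{test colour} is a point of $K'$ that is the unique solution of some $d$ equations from $\mathcal E$.
\end{definition}

\begin{lemma}[Test Colours Realize Every Pattern]\label{lem:test}
Every pattern that occurs at a colour in $K$ occurs at a test colour.
\end{lemma}

\begin{proof}
Let $\pi$ be such a pattern. Consider the polyhedron of pairs $(c,\tau)$ with
\[
c\in K,\quad 0\le\tau\le1,\quad z_k(c)\ge0\ \text{ if }\pi_k=+1,\quad z_k(c)+\tau\le0\ \text{ if }\pi_k=-1.
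\]
The maximum of $\tau$ is positive and is attained on a minimal face. A minimal face is the solution set of some of the constraints read as equations~\cite[Theorem~8.4]{schrijver}. Choose a maximal nonsingular submatrix of this system and set the other unknowns to zero. Cramer's rule gives an optimal point whose coordinates are quotients of integers of absolute value at most $\Delta$. At this point $c\in K'$ and $\tau\ge1/\Delta$. Hence the polytope
\[
\{c\in K' : z_k(c)\ge0\text{ if }\pi_k=+1,\ \ z_k(c)\le-1/\Delta\text{ if }\pi_k=-1\}
\]
is nonempty. Each of its vertices is a test colour with pattern $\pi$.
\end{proof}

The shifted equations matter even for $d=1$. The procedure of~\cite{gd} tests the breakpoints and one value to their left. For the neurons $\sign(1-c)$ and $\sign(c-2)$ it therefore misses the pattern $(-1,-1)$, which occurs for $1<c<2$. Lemma~\ref{lem:test} repairs this omission.

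\paragraph{The Algorithm}
\begin{enumerate}
\item \textbf{Preprocess.} Compute $\Psi(x)$ and the coefficients of Lemma~\ref{lem:affine}.
\item \textbf{Sweep lines.} For each position, and each choice of $d-1$ equations of $\mathcal E$ with linearly independent normals, process the line they define as follows. For $d=1$ the only line is $\R$.
\begin{enumerate}
\item Intersect the line with every equation of $\mathcal E$ that meets it in exactly one point. Keep the points in $K'$ and sort them along the line. Skip the line if none remain.
\item Each $z_k$ is affine on the line, so $\sign(z_k)$ changes at most once along the sorted list. Locate the change by binary search.
\item Compute the pre-activations of layer $3$ at the first point, and walk through the list. When neuron $k$ changes sign, add or subtract twice its vector of outgoing weights.
\item At each point, after all its updates, evaluate the remaining layers. Return NON-ROBUST if the label differs from $\Psi(x)$.
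\end{enumerate}
\item \textbf{Finish.} Return ROBUST.
\end{enumerate}
Every visited point lies in $K$. Every test colour is visited, because any $d-1$ of its defining equations give one of the lines. By Lemma~\ref{lem:test} the answer is correct.

\paragraph{Complexity Analysis}
Let $S'=\sum_{3\le j<L}N_jN_{j+1}$. There are $O(N_2^{d-1})$ lines per position. Each has $O(N_2)$ points and at most $N_2$ sign changes. All numbers have $O(\beta+\log S)$ bits, so the total time is
\[
\Ot\bigl(S+P\,N_2^{d}\,(N_3+S')\bigr).
\]
We have $PN_2\le S$, $N_2N_3\le S$ and $S'\le S$, which gives $\Ot(S^{d+1})$ at any depth. If $H=1$, then $N_3=O(1)$ and $S'=0$, which gives $\Ot(S^d)$. If $H=2$, then $S'=O(N_3)$. For $d\ge2$ we then use $PN_2^dN_3=(PN_2)(N_2N_3)N_2^{d-2}\le S^d$, and for $d=1$ the general bound. This proves Theorem~\ref{th:alg}.\hfill$\square$

\subsection{Problem 2: The Optimal Exponent at Arbitrary Depth}

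\begin{definition}[Optimal Exponents]
Let $e^*(d,H)$ be the infimum of the numbers $s\ge1$ for which $\mathrm{UOR}(d,H)$ can be decided in time $\Ot(S^s)$. Let $\gamma\in[0,1]$ be the infimum of the numbers $s\ge0$ for which satisfiability of Boolean circuits $C$ with $n$ inputs can be decided in time $2^{sn}|C|^{O(1)}$. Here the gates are AND, OR and NOT with fan-in at most two, and $|C|$ counts inputs and gates.
\end{definition}

\subsubsection*{From Integer Networks to Strict BNNs}

The following two lemmas serve all our reductions. Both constructions take time nearly linear in the length of their input and output.

\begin{lemma}[Later Layers]\label{lem:later}
Let $G$ be an integer network whose weights have absolute value at most an integer $W\ge1$. There is a two-class BNN with the same inputs, depth and labels such that:
\begin{enumerate}[label=(\roman*)]
\item each hidden layer is at most $6W$ times as wide as in $G$;
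\item all neurons after the first hidden layer have weights $\pm1$ and bias $0$;
\item each neuron of the first hidden layer is a copy of one in $G$, or has weights and bias $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
To each hidden layer, of width $N$ say, add $N+1$ neurons with weights and bias $0$. They always output $+1$. A bias in the next layer can be clipped to absolute value at most $WN+1$ without changing any output. It is then a sum of $N+1$ integers in $[-W,W]$, so we can replace it by weights from the added neurons.

Next take $2W$ copies of each hidden neuron. Replace each outgoing weight $a$ by $W+a$ weights $+1$ and $W-a$ weights $-1$ on the copies. This doubles the pre-activations of the next layer and preserves their signs. Finally, replace the output pre-activation $z$ by the pair $(z,-z)$.
\end{proof}

\begin{lemma}[Input Layer]\label{lem:strict}
Let $G$ be an integer network with $d$ inputs, $H$ hidden layers and size $S_G$. Suppose its weights have absolute value at most $W$, and the biases of its first hidden layer have absolute value less than $2^B$, for integers $W,B\ge1$. Suppose also that if $G$ takes the value $+1$ on $\R^d$, then it does so on $[0,2^B]^d$. Then one can construct a strict instance of $\mathrm{UOR}(d,H)$, with size $O(W(W+B)S_G)$ and $\beta=B$, that is non-robust exactly when $G$ takes the value $+1$.
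\end{lemma}

\begin{proof}
If $G(0)=+1$, replace $G$ by a network of the same depth, with one neuron per hidden layer, that computes $\sign(y_1-1)$. So assume $G(0)=-1$, and apply Lemma~\ref{lem:later}. It remains to realize each first-layer neuron $\sign(a\cdot y+b)$.

The image has $R=2W+4B$ rows and three columns. The window has $R$ rows and two columns, so it covers the middle column and one outer column. The middle column is zero, and the outer columns are identical. In channel $1$, an outer column has two entries equal to $2^{-s}$ for each $s=1,\dots,B$. All its other entries are zero.

On channel $i$ of the middle column, choose $\pm1$ weights with sum $2a_i$. This is possible because $R$ is even and $R\ge2W$.

On each outer column, write $2^{-B}|b|=\sum_{s=1}^B b_s2^{-s}$ with $b_s\in\{0,1\}$. If $b_s=1$, give both entries $2^{-s}$ the weight $\sign(b)$. Otherwise give them opposite weights. These $2B$ weights have an even sum of absolute value at most $2B$. We can therefore choose the weights on the zero entries so that the weights in each channel of the column sum to zero.

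An outer column now contributes $2^{1-B}b$ when it is visible and $0$ when it is covered. In both positions the pre-activation is
\[
2a\cdot c+2^{1-B}b=2^{1-B}\bigl(a\cdot(2^Bc)+b\bigr),
\]
so the occluded image has label $G(2^Bc)$. On the original image the pre-activation is $2^{2-B}b$, so its label is $G(0)=-1$. Since $[0,1]^d\subseteq K$, the equivalence follows. The size bound follows from $N_1=3dR$ and Lemma~\ref{lem:later}(i).
\end{proof}

\subsubsection*{Hardness Proof}

We reduce from satisfiability of a circuit $C$ with $n$ inputs.

\paragraph{Reduction Construction}
Add unused inputs and split the inputs into $d+1$ blocks of $r=\lceil n/(d+1)\rceil$ bits. Identify the assignments to a block with $0,\dots,M-1$, where $M=2^r$. We build an integer network on $y\in\R^d$.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item \textbf{Selection Gadget.} The first hidden layer has the bits $[y_i\ge u]$ for $1\le i\le d$ and $1\le u<M$. Let $u_i$ be the number of bits of coordinate $i$ that equal $1$. Every function $f:\{0,\dots,M-1\}\to\{0,1\}$ satisfies
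\begin{equation}\label{eq:tel}
f(u_i)=f(0)+\sum_{u=1}^{M-1}\bigl(f(u)-f(u-1)\bigr)[y_i\ge u].
\end{equation}
\item \textbf{Decoding.} Using~\eqref{eq:tel}, the second hidden layer computes the $dr$ binary digits of $u_1,\dots,u_d$. It also holds a flag, initially $0$.
\item \textbf{Evaluation.} For $v=0,\dots,M-1$ in turn, evaluate $C(u_1,\dots,u_d,v)$ with one new layer per gate. Each layer also copies the digits, the flag and the gate values of the current round. At the end of a round, replace the flag by its OR with the output of $C$, and discard the gate values. The network outputs $+1$ when the final flag is $1$.
\end{enumerate}

\paragraph{Correctness of Reduction}
An output $+1$ exhibits a satisfying assignment of $C$. Conversely, a satisfying assignment $(u_1,\dots,u_d,v)$ gives the output $+1$ at $y=(u_1,\dots,u_d)$.

\paragraph{Complexity}
After the first hidden layer there are $O(M|C|)$ layers of width $O(|C|)$, so the size is $O(M|C|^3)$. Lemma~\ref{lem:strict}, with $W=2$ and $B=r$, gives a strict instance of size $2^{n/(d+1)}|C|^{O(1)}$. An $\Ot(S^s)$ algorithm with $s\ge1$ thus decides $C$ in time $2^{sn/(d+1)}|C|^{O(1)}$. Hence $e^*(d,\infty)\ge\gamma(d+1)$.

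\subsubsection*{Proof of the Converse}

Fix $s>\gamma$ and a satisfiability algorithm with running time $O(2^{sn}|C|^{a})$, where $a\ge1$. For each position of an occlusion instance, build a circuit whose inputs are $d$ indices into $\mathcal E$. The circuit rejects unless the indexed equations define a test colour. Otherwise it evaluates the network at that colour, and accepts if the label differs from $\Psi(x)$. By Lemma~\ref{lem:test}, the instance is non-robust exactly when one of these $P\le S$ circuits is satisfiable.

Each circuit has $d\lceil\log(2N_2+2d)\rceil$ inputs. It performs a table lookup, Gaussian elimination and a forward pass. Its size and construction time are therefore $O((dS\beta)^{a_0})$, for a constant $a_0$ independent of $d$. The total time is $\Ot(S^{sd+aa_0+1})$. Since $a$ and $a_0$ do not depend on $d$, we get $\limsup_{d\to\infty}e^*(d,\infty)/(d+1)\le s$.

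Letting $s$ tend to $\gamma$ and using Theorem~\ref{th:alg}, we obtain the following.

\begin{theorem}\label{th:deep}
For every $d\ge1$ we have $\gamma(d+1)\le e^*(d,\infty)\le d+1$, and the lower bound holds already for strict BNNs. Moreover,
\[
\lim_{d\to\infty}\frac{e^*(d,\infty)}{d+1}=\gamma.
\]
In particular, $e^*(d,\infty)=d+1$ for all $d$ if and only if $\gamma=1$.
\end{theorem}

Thus an $\Ot(S^{2-\varepsilon})$ algorithm for the gray-image problem of~\cite{gd} would give an exponential speed-up for the satisfiability of arbitrary circuits.

\subsection{Problem 3: The Optimal Exponent at Fixed Depth}

We now reduce from a Max-SAT instance $C_1,\dots,C_m,t$ with $n$ variables and width $w\ge1$. We may assume that $n$ is large.

\subsubsection*{Hardness Proof for One Hidden Layer}

With one hidden layer, the network cannot first decode an assignment and then evaluate the clauses. It can only add up indicators of halfspaces. We therefore choose an encoding in which each clause depends on a single linear form in the colour.

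\paragraph{Reduction Construction}
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item \textbf{Residue Encoding.} Put $\ell=\lceil2\log n\rceil$ and $r=\lceil n/(d\ell)\rceil$. Add unused variables and split the variables into groups of size $\ell$, indexed by the pairs $(i,g)$ with $1\le i\le d$ and $1\le g\le r$. By the prime number theorem, we can choose distinct primes $p_{i,g}$ between $2^\ell$ and $2^{\ell+1}$. A sieve finds them in polynomial time. Put
\[
M=2^{(\ell+1)r}=2^{n/d+O(n/\log n)}.
\]
For $u\in\Z^d$, let $\alpha(u)$ be the assignment that gives group $(i,g)$ the $\ell$ lowest binary digits of $u_i\bmod p_{i,g}$. Since $p_{i,g}>2^\ell$ and $\prod_g p_{i,g}\le M$, the Chinese remainder theorem shows that every assignment is $\alpha(u)$ for some $u$ in the grid $\mathcal G=\{0,\dots,M-1\}^d$.

\item \textbf{One Linear Form per Clause.} Let $Q_{j,i}$ be the product of the primes $p_{i,g}$ over those $g$ for which group $(i,g)$ contains a variable of $C_j$. An empty product is $1$. Define
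\[
a_{j,i}=\prod_{i'\ne i}Q_{j,i'},\qquad \lambda_j(y)=\sum_{i=1}^d a_{j,i}\,y_i .
\]
A clause meets at most $w$ groups, so $1\le a_{j,i}\le A$, where $A=2^{(\ell+1)w}$. Put $D=dA$. Then $0\le\lambda_j(u)<DM$ for $u\in\mathcal G$.

Suppose group $(i,g)$ meets $C_j$. The prime $p_{i,g}$ divides $a_{j,i'}$ for every $i'\ne i$, and it does not divide $a_{j,i}$. Hence
\[
u_i\equiv a_{j,i}^{-1}\,\lambda_j(u)\pmod{p_{i,g}}.
\]
So the integer $\lambda_j(u)$ determines all variables of $C_j$. For $v\in\Z$, let $F_j(v)\in\{0,1\}$ be the value of $C_j$ when each such group is read from the residue $a_{j,i}^{-1}v\bmod p_{i,g}$. The function $F_j$ is computable in polynomial time, and
\begin{equation}\label{eq:F}
F_j(\lambda_j(u))=[\alpha(u)\text{ satisfies }C_j].
\end{equation}

\item \textbf{Grid Gadget.} For $y\in\R^d$ and $1\le i\le d$, let
\[
\Gamma_i(y)=\sum_{v=0}^{M-1}\bigl([y_i\ge Dv]-[y_i\ge Dv+1]\bigr).
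\]
This is $1$ if $y_i$ lies in one of the disjoint intervals $[Dv,Dv+1)$, and $0$ otherwise.

\item \textbf{Clause Gadget.} For $1\le j\le m$, let
\[
\Phi_j(y)=F_j(0)+\sum_{v=1}^{DM}\bigl(F_j(v)-F_j(v-1)\bigr)[\lambda_j(y)\ge Dv].
\]
The sum telescopes, so $\Phi_j(y)\in\{0,1\}$ for every real $y$.

\item \textbf{Output.} The hidden layer has one neuron for each bracket in Steps 3 and 4. The output is $+1$ exactly when
\begin{equation}\label{eq:out}
(m+1)\sum_{i=1}^d\Gamma_i(y)+\sum_{j=1}^m\Phi_j(y)\ \ge\ (m+1)d+t.
\end{equation}
\end{enumerate}

\paragraph{Correctness of Reduction}
If some $\Gamma_i(y)$ is $0$, the left side of~\eqref{eq:out} is at most $(m+1)(d-1)+m$, and the output is $-1$.

Otherwise $y=Du+\rho$ with $u\in\mathcal G$ and $\rho\in[0,1)^d$. Then
\[
\lambda_j(y)=D\lambda_j(u)+\lambda_j(\rho),\qquad 0\le\lambda_j(\rho)<D,
\]
and so $\Phi_j(y)=F_j(\lambda_j(u))$. By~\eqref{eq:F}, inequality~\eqref{eq:out} now says that $\alpha(u)$ satisfies at least $t$ clauses.

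Every assignment is $\alpha(u)$ for some $u\in\mathcal G$. The network therefore takes the value $+1$ exactly when the Max-SAT instance has a solution, and in that case it does so at a point $Du$ with $u\in\mathcal G$.

\paragraph{Complexity}
There are $2dM+mDM$ hidden neurons. Apply Lemma~\ref{lem:strict} with $W=\max(A,m+1)$ and $B=\lceil\log(D^2M)\rceil+1$. The size of the resulting strict instance and the time to construct it are at most
\begin{equation}\label{eq:size1}
M\,(Amn)^{O(1)}=2^{\,n/d+O(n/\log n+w\log n)}\,m^{O(1)}.
\end{equation}

\subsubsection*{Hardness Proof for Two or More Hidden Layers}

\paragraph{Reduction Construction}
Let $e=e(d,H)$. Split the variables into $e$ blocks of $r=\lceil n/e\rceil$ bits, and now let $M=2^r$. Put $f_{j,i}(u)=1$ if the assignment $u$ to block $i$ satisfies a literal of $C_j$, and $f_{j,i}(u)=0$ otherwise.

\textbf{Case 1: $H=2$ and $d\ge2$, so $e=d$.} The first hidden layer is the selection gadget. By~\eqref{eq:tel}, the second can compute the bits
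\[
\nu_j=\Bigl[\ \sum_{i=1}^d f_{j,i}(u_i)\ge1\Bigr],\qquad 1\le j\le m.
\]
The output tests $\sum_j\nu_j\ge t$.

\textbf{Case 2: $H\ge3$, so $e=d+1$.} Use the same two layers for the first $d$ blocks. The third hidden layer has one neuron for each assignment $v$ to the last block. This neuron tests
\begin{equation}\label{eq:last}
\sum_{j=1}^m\Bigl(f_{j,e}(v)+\bigl(1-f_{j,e}(v)\bigr)\nu_j\Bigr)\ge t.
\end{equation}
The output is the OR of these $M$ bits. If $H>3$, append layers with one neuron that copies the output.

In Cases 1 and 2 we finish by applying Lemma~\ref{lem:strict} with $W=1$ and $B=r$.

\textbf{Case 3: $H=2$ and $d=1$, so $e=2$.} Here the position of the window selects the first block. Start with an integer network on inputs $y_0,\dots,y_{M-1}$, whose first hidden layer has the bits
\[
\nu_0=\Bigl[-\sum_u y_u\ge0\Bigr],\qquad
\nu_j=\Bigl[\ \sum_u\bigl(2f_{j,1}(u)-1\bigr)y_u\ge0\Bigr]\quad(1\le j\le m).
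\]
The second hidden layer has the tests~\eqref{eq:last}, with $(m+1)\nu_0$ subtracted from each left side. The output is their OR.

Apply Lemma~\ref{lem:later} with $W=m+1$. The first hidden layer then has zero biases and weights $a\in\{-1,0,1\}$. Replace each input by a column of two pixels, and each such weight $a$ by two weights $\pm1$ with sum $2a$. The resulting BNN is strict. The image is the zero image with two rows and $M$ columns, and the window covers one column.

\paragraph{Correctness of Reduction}
In Cases 1 and 2, every real input selects assignments $u_1,\dots,u_d$, and each such tuple is selected by $y=(u_1,\dots,u_d)$. The bit $\nu_j$ records whether these blocks satisfy $C_j$. Hence $\sum_j\nu_j$ in Case 1, and the left side of~\eqref{eq:last} in Case 2, count the clauses satisfied by the full assignment.

In Case 3, the original image and all occlusions with $c\le0$ have $\nu_0=1$, and so have label $-1$. An occlusion of column $u$ with $c>0$ has $\nu_0=0$ and $\nu_j=f_{j,1}(u)$. Its label is $+1$ exactly when some assignment $(u,v)$ satisfies at least $t$ clauses.

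In every case, the instance is non-robust exactly when the Max-SAT instance has a solution.

\paragraph{Complexity}
In each of the three integer networks, two consecutive layers are joined by $O(mM)$ weights. The size of the strict instance and the time to construct it are therefore at most
\begin{equation}\label{eq:size2}
2^{n/e}(mn)^{O(1)},
\end{equation}
whatever the width of the clauses.

\begin{theorem}\label{th:fixed}
Under Hypothesis~\ref{hyp:max}, we have $e^*(d,H)=e(d,H)$ for all integers $d,H\ge1$. For $H\ge2$ the same conclusion also follows from Hypothesis~\ref{hyp:cnf}. The lower bounds hold already for strict BNNs.
\end{theorem}

\begin{proof}
Write $e=e(d,H)$. Theorem~\ref{th:alg} gives $e^*(d,H)\le e$, which settles the case $e=1$. Otherwise, suppose strict instances can be decided in time $\Ot(S^s)$ with $1\le s<e$.

If $w\le\sqrt n$ and $m\le2^{\sqrt n}$, the applicable bound~\eqref{eq:size1} or~\eqref{eq:size2} is $2^{n/e+o(n)}$, and $\beta=O(n)$. Max-SAT is then decided in time $2^{(s/e)n+o(n)}$, contrary to Hypothesis~\ref{hyp:max}.

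If $H\ge2$, take any CNF formula and set $t=m$. By~\eqref{eq:size2} it is decided in time $2^{(s/e)n}(mn)^{O(1)}$, contrary to Hypothesis~\ref{hyp:cnf}.
\end{proof}

The construction for one hidden layer also applies outside BNNs. For the last two problems below, \cite{fghs} gave the bound $N^{\Omega(d)}$ under ETH. We obtain the exponent $d$, which matches the $O(N^d)$ cells of the underlying arrangements.

\begin{corollary}[Halfspaces, ReLU Networks and Zonotopes]\label{cor:geo}
Assume Hypothesis~\ref{hyp:max}, and fix $d\ge2$ and $\varepsilon>0$. None of the following can be decided in time $O(N^{d-\varepsilon})$, even for rational data with $O(\log N)$ bits:
\begin{enumerate}[label=(\alph*)]
\item whether some point of $\R^d$ lies in at least a given number of $N$ closed halfspaces;
\item whether a ReLU network $\R^d\to\R$ with one hidden layer of $N$ neurons takes a positive value;
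\item whether one zonotope in $\R^{d+1}$ contains another, with $N$ generators in total.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the notation of the reduction for one hidden layer. It suffices to encode the Max-SAT instance with $N=O(mDM)$, which is $2^{n/d+o(n)}$ for the instances of Hypothesis~\ref{hyp:max}.

(a) The left side of~\eqref{eq:out} is a constant plus $O(mDM)$ terms $\pm[\lambda(y)\ge\theta]$, where $\lambda$ is an integer linear form and $\theta$ is an integer. Replace each negative term by $[\lambda(y)\le\theta-1]-1$. This never increases the sum, and it leaves the sum unchanged at the integer points $Du$. So the answer is preserved.

(b) Let $\Lambda(z)=\max(0,1-|z|)=\frac12(|z-1|-2|z|+|z+1|)$, and put
\begin{gather*}
\Gamma_i'(y)=\sum_{v=0}^{M-1}\Lambda(y_i-Dv),\qquad
\Phi_j'(y)=\sum_{v=0}^{DM}F_j(v)\,\Lambda\bigl(\lambda_j(y)/D-v\bigr),\\
f(y)=\sum_{j=1}^m\Phi_j'(y)-m\sum_{i=1}^d\bigl(1-\Gamma_i'(y)\bigr)-t+\tfrac12 .
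\end{gather*}
Each absolute value is a sum of two ReLUs, so $f$ is a network of the required kind. The function $\Phi_j'$ interpolates linearly between values in $\{0,1\}$. It thus takes values in $[0,1]$, and it is $1$-Lipschitz in the maximum norm because $\sum_i a_{j,i}\le D$.

Given $y$, choose $u\in\mathcal G$ so that $Du$ is nearest to $y$ in each coordinate, and let $\delta=\min(1,\|y-Du\|_\infty)$. Then $\Phi_j'(y)\le\Phi_j'(Du)+\delta$ and $\sum_i(1-\Gamma_i'(y))\ge\delta$. Hence $f(y)\le f(Du)$. By~\eqref{eq:F}, $f(Du)>0$ exactly when $\alpha(u)$ satisfies at least $t$ clauses.

(c) Write $f(y)=\sum_k\pm|g_k\cdot(y,1)|$ with $g_k\in\mathbb Q^{d+1}$, using one term for the constant. Let $Z_+$ and $Z_-$ be the Minkowski sums of the segments from $-g_k$ to $g_k$, over the positive and the negative terms respectively. The difference of their support functions is $\sum_k\pm|g_k\cdot(y,y_0)|$. This is continuous, and it equals $|y_0|f(y/y_0)$ for $y_0\ne0$. Therefore $Z_+\subseteq Z_-$ exactly when $f\le0$ everywhere.
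\end{proof}

\subsection{Example: A Clause as a Family of Parallel Strips}

We illustrate the clause gadget for $d=2$, using small primes and one variable per group.

\subsubsection{Setup}

The coordinate $u_1$ encodes $X_1$ and $X_2$ through the primes $2$ and $5$. The coordinate $u_2$ encodes $X_3$ and $X_4$ through the primes $3$ and $7$. Each variable is the lowest binary digit of its residue, so the grid $\{0,\dots,20\}^2$ represents every assignment. The clause $X_1\vee\neg X_3$ meets the primes $2$ and $3$, and its linear form is $\lambda(u)=3u_1+2u_2$.

\subsubsection{Analysis of the Clause Gadget}

We have $u_1\equiv\lambda\pmod2$ and $u_2\equiv2\lambda\pmod3$, which gives the following values.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\lambda\bmod6$ & 0&1&2&3&4&5\\ \hline
$X_1=u_1\bmod2$ & 0&1&0&1&0&1\\ \hline
$u_2\bmod3$ & 0&2&1&0&2&1\\ \hline
$X_3$ & 0&0&1&0&0&1\\ \hline
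$X_1\vee\neg X_3$ & 1&1&0&1&1&1\\ \hline
\end{tabular}
\end{center}

On the grid $0\le\lambda\le100$, so the clause fails exactly on the $17$ parallel lines $\lambda=2,8,\dots,98$. Two neurons cut out a strip around each line. Thus $34$ neurons evaluate the clause at all $441$ grid points. In the general construction, $DM$ neurons evaluate a clause at $M^d$ points, and this is the source of the exponent $d$.

\end{document}
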